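\documentclass[hidelinks,final]{siamart190516}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}
\newsiamthm{example}{Example}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\headers{An area law for the rotating BEC problem}{}
\title{An area law for finding the global optimum of the discretized rotating Bose--Einstein condensate problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a quartic-quadratic function over the complex unit sphere, where the quadratic part is a finite difference magnetic Schr\"odinger matrix with nonnegative potential on a $d$-dimensional grid. The main example is the ground state problem of a rotating Bose--Einstein condensate (BEC). We give a deterministic algorithm that comes within a factor $1+\epsilon$ of the global minimum. Its running time is a polynomial in the input size times $\exp(C\min\{R,1/\epsilon\}^{d-1}\log^2(1/\epsilon))$, where $R$ is the side of the domain measured in healing lengths and $C$ depends only on $d$. Thus the exponent is a cross-sectional area, it stays bounded under mesh refinement, and the problem has an efficient polynomial-time approximation scheme. Under the exponential time hypothesis, and with arbitrary traps as input, the power $d-1$ is optimal for fast uniform rotation when $d=2,3$. For $d=3$ the power of $R$ is optimal at every fixed nonzero rotation speed.
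\end{abstract}

\section{Introduction}
This paper is about the global solution of
\begin{equation}\label{equ:main}
\left\{
\begin{array}{l}
\underset{x\in\mathbb C^n}{\min}\quad f(x)=\frac{\alpha}{2}\sum\limits_{i}|x_i|^4+x^HBx\\
{\rm s.t.}\quad \|x\|^2=1,
\end{array}
\right.
\end{equation}
where $\alpha>0$ and $B$ is a Hermitian, diagonally dominant nearest-neighbor matrix on a grid, whose couplings have comparable moduli and arbitrary phases. We write $f^*$ for the optimal value. Finite differences turn the Gross--Pitaevskii energy of a rotating Bose--Einstein condensate (BEC) into this form \cite{bao}.

Without rotation, $B$ is an $M$-matrix. Huang, Yang and Yang \cite{hyy} showed that the associated nonlinear eigenvalue problem (NEPv) then has a unique positive eigenvector, that it is the global minimizer, and that a semidefinite relaxation is tight. So $f^*$ can be approximated in polynomial time. Positivity is also behind the globally convergent schemes in \cite{hp,cllz}. Rotation destroys the sign structure, and how to solve the problem in its absence is the question with which \cite{hyy} ends.

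The rotating problem is usually treated by local methods. These are proved to converge to stationary points, or to a ground state from a nearby initial point \cite{wwb,hy}; see \cite{fht} for the structure of the set of ground states. For general Hermitian $B$, Hu et al.\ \cite{hjlw} proved NP-hardness and analyzed roundings of a semidefinite relaxation, and Zhang et al.\ \cite{zmwy} described the landscape for special $B$ and for small or large $\alpha$. None of these results gives a prescribed accuracy at an arbitrary coupling. Exhaustive search does, at a cost exponential in the number of unknowns, which grows with the volume of the domain even after a Galerkin reduction.

We determine the worst-case cost of \cref{equ:main}, up to lower-order factors in the exponent and subject to a standard complexity hypothesis. Let $R$ be the side of the domain in units of the length $(f^*)^{-1/2}$, which we call the healing length; the precise definition is \cref{equ:R}. \Cref{thm:upper} finds a point of value at most $(1+\epsilon)f^*$ in time
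\begin{equation}\label{equ:time}
S^{O(1)}\exp\big(C\min\{R,1/\epsilon\}^{d-1}\log^2(1/\epsilon)\big),
\end{equation}
where $S$ is the input size. It needs no spectral gap, nondegeneracy, regularity of the trap or initial guess. For fixed $\epsilon$ the time is polynomial, uniformly in the trap, the rotation and the coupling. \Cref{thm:lower} shows that, under the exponential time hypothesis (ETH), the power $d-1$ cannot be lowered for $d=2,3$ in either argument of the minimum. For $d=3$ the power of $R$ cannot be lowered at any fixed nonzero rotation speed, however small. The polynomial solvability in \cite{hyy} therefore has no extension to slow rotation in three dimensions that covers all traps. The hard instances use traps that vary on the scale of the mesh.

The algorithm rests on the fact that all the nonconvexity of \cref{equ:main} is carried by the multiplier and by one complex number for each cell of healing size, and that distant cells interact exponentially weakly. We use several known ideas. Eliminating a convex part of a functional goes back at least to Amann \cite{amann}. The decay estimate is a nonlinear form of the argument of Combes and Thomas \cite{ct}, and is close in spirit to localized orthogonal decomposition \cite{mp,hpe}. The shifting step is due to Hochbaum and Maass \cite{hm} and Baker \cite{baker}, and was applied to spin Hamiltonians in \cite{bbt}. The first lower bound follows the plan of Marx \cite{marx} and Marx and Sidiropoulos \cite{ms} for combinatorial problems, and the encoding of colors by roots of unity is from Bayer \cite{bayer}. What has to be added is independence of the mesh in the upper bound, and a way to encode formulas in the trap alone in the lower bounds.

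\Cref{sec:pre} collects notation and quoted results. \Cref{sec:nepv} reduces the NEPv to a convex problem with local parameters. \Cref{sec:alg} gives the algorithm and \cref{sec:lower} the lower bounds. \Cref{sec:conclude} lists what remains open.

\section{Preliminary}\label{sec:pre}
We write $[M]=\{1,\dots,M\}$ and $\|\cdot\|$ for the Euclidean norm. The vector with entries $|x_i|^2x_i$ is $|x|^2x$. Distances in $\mathbb Z^d$ are taken in the maximum norm, while \emph{neighbors} differ by a coordinate unit vector. The dimension $d$ is fixed. In \cref{sec:nepv,sec:alg}, $C$ denotes constants that depend only on $d$.

The input is rational, and $S$ is its bit length plus the number of grid points. A unit vector is returned as a rational vector to be normalized. Spectral decompositions, and minimizers of the strongly convex quartics below, can be computed to $k$ bits in time polynomial in $S$ and $k$ \cite{gls}. We describe these steps as exact, since all the estimates tolerate errors that are exponentially small in the input length.

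ETH states that 3SAT with $k$ variables cannot be solved in time $2^{o(k)}$ \cite{ipz}. The following three facts are used only in \cref{sec:lower}. The first is deduced in \cite{marx} from Dinur's PCP theorem \cite{dinur}; the bound on occurrences comes from the linear-size reduction in \cite{py}.

\begin{lemma}\label{lem:gap}
There are constants $\Delta,c_1>0$ such that, under ETH, no algorithm with running time $2^{O(m^{1-\delta})}$, $\delta>0$, solves the following problem. Given a 3CNF formula with $m$ clauses and at most $\Delta$ occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $c_1m$ clauses.
\end{lemma}

\begin{lemma}[\cite{gjs}]\label{lem:gjs}
There is a connected plane graph with terminals $a,b,a',b'$, in this order on the outer face, such that a 3-coloring of the terminals extends to a proper one exactly when $a,a'$ agree and $b,b'$ agree. For each clause there is a connected graph containing a triangle $T,F,N$ and one terminal per variable, such that a coloring of the terminals by the colors of $T$ and $F$ extends exactly when the clause holds.
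\end{lemma}

The \emph{congestion} of a family of paths is the largest number of visits to one point.

\begin{lemma}\label{lem:route}
Place the vertices of a graph of bounded degree on $[L]^{d-1}\times\{0\}$, with $O(1)$ at each point. Its edges can be drawn, in polynomial time, as lattice paths of length $O(L)$ and congestion $O(1)$ in $[L]^{d-1}\times[0,O(L)]$.
\end{lemma}
\begin{proof}
Split the edges into $O(1)$ partial permutations of $[L]^{d-1}$. Each is realized by $O(L)$ rounds of disjoint swaps of neighbors \cite{acg}. Draw the trajectories with time as the last coordinate, and return along that coordinate.
\end{proof}

\section{Nonlinear eigenvalue problems and global optimum}\label{sec:nepv}
A minimizer of \cref{equ:main} solves the NEPv
\begin{equation}\label{equ:kkt}
Bx+\alpha|x|^2x=\lambda x,\qquad \|x\|=1.
\end{equation}
We work with the following class of matrices.

\begin{assumption}\label{ass}
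$B$ is Hermitian and is indexed by a set $\cD\subset[M]^d$. For a given $\tau>0$ we have $\tau\le|b_{ij}|\le2\tau$ for neighbors $i,j\in\cD$, and the other off-diagonal entries vanish. Moreover $b_{ii}\ge\sum_{j\ne i}|b_{ij}|+\tau k_i$, where $k_i$ is the number of neighbors of $i$ in $\mathbb Z^d\setminus\cD$.
\end{assumption}

Write $b_{ij}=-w_{ij}\sigma_{ij}$ with $w_{ij}=|b_{ij}|$. Then
\begin{equation}\label{equ:form}
x^HBx=\sum_{\{i,j\}}w_{ij}|x_i-\sigma_{ij}x_j|^2+\sum_iU_i|x_i|^2,\qquad U_i\ge\tau k_i,
\end{equation}
where the first sum is over pairs of neighbors in $\cD$. Principal submatrices inherit the assumption. Every solution of \cref{equ:kkt} has $f(x)\le\lambda\le2f(x)$. Passing to moduli in \cref{equ:form} and comparing with the Dirichlet Laplacian on $[M]^d$ gives $f^*\ge\tau M^{-2}$. We define
\begin{equation}\label{equ:R}
R=M\min\big\{1,\sqrt{f^*/\tau}\big\}\ge1 .
\end{equation}

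\begin{example}\label{exa:bec}
Let $d\in\{2,3\}$. The rotating BEC energy on the unit cube, with zero boundary values and unit mass, is
\[
\int\Big[\tfrac12|\nabla\phi|^2+V|\phi|^2+\tfrac\beta2|\phi|^4-\Omega\bar\phi L_z\phi\Big]d\mathbf x,
\qquad L_z=-\ii(\mathrm x_1\partial_2-\mathrm x_2\partial_1).
\]
Let $\mathbf a$ have first components $\Omega(-\mathrm x_2,\mathrm x_1)$ and third component zero. Suppose that the trap dominates the centrifugal potential, $V\ge|\mathbf a|^2/2$. Put $h=1/(M+1)$, $\tau=1/(2h^2)$ and $\alpha=\beta h^{-d}$.
\begin{enumerate}
\item Central differences, as in \cite{hyy}, give $b_{i,i+e_k}=-\tau(1-\ii h\mathbf a_k)$ and $b_{ii}=2d\tau+V$. Since $\sqrt{1+t}\le1+t/2$, \cref{ass} holds when $|\Omega|h\le1$.
\item The gauge invariant scheme has $b_{i,i+e_k}=-\tau e^{-\ii h\mathbf a_k}$ and $b_{ii}=2d\tau+V-|\mathbf a|^2/2$. It satisfies \cref{ass} for every $\Omega$.
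\end{enumerate}
In both cases $R\le\sqrt{2f^*}$. For fixed $\Omega$ and bounded $V$, a product of sines shows that $R=O(\sqrt{1+\beta})$ on every mesh.
\end{example}

Dividing $B$ and $\alpha$ by $\tau$, we take $\tau=1$ from now on. Fix an energy level $E>0$ and set
\begin{equation}\label{equ:s}
\Lambda=4E,\qquad s=\max\big\{1,\lfloor(8dE)^{-1/2}\rfloor\big\},\qquad K=\lceil M/s\rceil .
\end{equation}
Note that $s^{-2}\le8d\Lambda$. Cover $[M]^d$ by $K^d$ disjoint cubes of side $s$, called \emph{cells}. For a cell $Q$, let $B_Q$ be the matrix on $Q\cap\cD$ formed by those terms of \cref{equ:form} that involve only points of $Q$. Let $\varphi_Q$ be a unit eigenvector for its smallest eigenvalue, or zero if $Q\cap\cD$ is empty. Put $\Pi=\sum_Q\varphi_Q\varphi_Q^H$.

\begin{lemma}\label{lem:coercive}
Under \cref{ass}, for $0\le\lambda\le2E$,
\begin{equation}\label{equ:coercive}
A_\lambda:=B+\Lambda\Pi-\lambda I\succeq\tfrac14(B+\Lambda I).
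\end{equation}
\end{lemma}
\begin{proof}
We first show that every eigenvalue of $B_Q$ after the first is at least $\Lambda$. There is nothing to prove if $s=1$. Otherwise extend $\sigma$ by $1$ to all edges of $Q$, and let $L^\sigma$ be the matrix of the form $\sum_{\{i,j\}\subset Q}|x_i-\sigma_{ij}x_j|^2$ on the full cube. By \cref{equ:form}, $B_Q$ dominates a principal submatrix of $L^\sigma$. By interlacing it is enough to bound the second eigenvalue $\mu_2$ of $L^\sigma$.

Let $L^1$ be the same matrix with all phases equal to one. The entries of $2dI-L^\sigma$ are bounded in modulus by those of $2dI-L^1$, so $\tr e^{-tL^\sigma}\le\tr e^{-tL^1}$. The Laplacian of a path with $s$ points has eigenvalues $4\sin^2(\pi k/2s)\ge4k^2/s^2$, $0\le k<s$. With $t=ds^2$ we obtain
\[
2e^{-t\mu_2}\le\tr e^{-tL^1}\le(1-e^{-4d})^{-d}<1.02 .
\]
Hence $\mu_2\ge1/(2ds^2)\ge\Lambda$.

Since $B\succeq\bigoplus_QB_Q\succeq0$, the matrix $A=B+\Lambda\Pi$ satisfies $A\succeq\Lambda I$ as well as $A\succeq B$. For $\lambda\le\Lambda/2$ it follows that $A_\lambda\succeq A/2\succeq(B+\Lambda I)/4$.
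\end{proof}

Only \cref{equ:coercive} and the block structure of $\Pi$ are used below. So $\varphi_Q$ may be taken from a matrix close to $B_Q$, and no eigenvalue gap is needed to compute it.

For $\lambda\in[0,2E]$ and $y$ in the range of $\Pi$, the function
\[
x\mapsto f(x)-\lambda\|x\|^2+\Lambda\|\Pi x-y\|^2
\]
is strongly convex on $\mathbb C^n$. Its minimizer $X(\lambda,y)$ is the unique solution of
\begin{equation}\label{equ:inner}
A_\lambda x+\alpha|x|^2x=\Lambda y .
\end{equation}
Assign each term of \cref{equ:form} to a cell that contains one of its points, and let $e_Q(x)$ be the sum of the terms assigned to $Q$. With $x_Q$ the restriction of $x$ to $Q$, put
\[
\|x\|_Q^2=e_Q(x)/\Lambda+\|x_Q\|^2,\qquad \|x\|_\Lambda^2=\sum_Q\|x\|_Q^2=x^HBx/\Lambda+\|x\|^2 .
\]

\begin{theorem}\label{thm:reduce}
Let \cref{ass} hold and let $\lambda,\lambda'\in[0,2E]$.
\begin{enumerate}
\item Every solution $(\lambda,x)$ of \cref{equ:kkt} satisfies $x=X(\lambda,\Pi x)$. If $f^*\le E$, this applies to every global minimizer.
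\item The points $x=X(\lambda,y)$ and $x'=X(\lambda',y')$ satisfy $\|x\|_\Lambda\le8\|y\|$ and
\[
\|x-x'\|_\Lambda\le8\|y-y'\|+8\Lambda^{-1}|\lambda-\lambda'|\,\|x'\| .
\]
\item There is $\gamma=\gamma(d)>0$ such that, if $\lambda=\lambda'$ and $y=y'$ on all cells at most $r\ge1$ cells away from $Q$, then
\[
\|x-x'\|_Q\le8e^{-\gamma(r-1)}\|y-y'\| .
\]
\item At $x=X(\lambda,y)$ we have $f(x)=\sum_QF_Q(x,\lambda,y)$, where
\begin{equation}\label{equ:FQ}
F_Q(x,\lambda,y)=\tfrac12\big[e_Q(x)+\lambda\|x_Q\|^2+\Lambda\re x_Q^H(y_Q-\Pi x_Q)\big].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{1.} A solution of \cref{equ:kkt} solves \cref{equ:inner} with $y=\Pi x$. A global minimizer has $0\le\lambda\le2f^*$.

\textbf{2 and 3.} Let $\psi_i>0$ be weights with $|\log\psi_i-\log\psi_j|\le\gamma\dist(i,j)/s$, where $\gamma\le1$. We regard $\psi$ as a diagonal matrix and put $u=x-x'$, $v=\psi u$. Subtracting the two equations \cref{equ:inner} gives
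\[
A_\lambda u+\alpha(|x|^2x-|x'|^2x')=g:=\Lambda(y-y')+(\lambda-\lambda')x' .
\]
The map $z\mapsto|z|^2z$ is monotone on $\mathbb C$. Testing with $\psi^2u$ therefore yields
\begin{equation}\label{equ:test}
\re(\psi^2u)^HA_\lambda u\le\|\psi g\|\,\|v\| .
\end{equation}
For the part of $A_\lambda$ coming from $B$,
\[
\re(\psi^2u)^HBu=v^HBv-\sum_{\{i,j\}}w_{ij}(\psi_i-\psi_j)^2\re(\sigma_{ij}\bar u_iu_j)
\ge v^HBv-C\gamma^2s^{-2}\|v\|^2 .
\]
On each cell $\psi$ varies by a factor of at most $e^\gamma$, so $\|\psi\Pi\psi^{-1}-\Pi\|\le C\gamma$. Since $s^{-2}\le8d\Lambda$, the left side of \cref{equ:test} is at least $v^HA_\lambda v-C\gamma\Lambda\|v\|^2$. By \cref{equ:coercive} this is at least $\Lambda\|v\|_\Lambda^2/8$ when $\gamma$ is small. Thus
\[
\|\psi u\|_\Lambda\le8\Lambda^{-1}\|\psi g\| .
\]
The choice $\psi=1$ gives part 2, because $X(\lambda,0)=0$. For part 3 take $\psi_i=\exp(-\gamma\max\{0,\dist(i,Q)/s-1\})$. It equals one on $Q$ and at the neighbors of its points, and it is at most $e^{-\gamma(r-1)}$ wherever $y\ne y'$.

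\textbf{4.} Testing \cref{equ:inner} with $x$ gives
\[
x^HBx+\alpha\sum_i|x_i|^4=\lambda\|x\|^2+\Lambda\re x^H(y-\Pi x).
\]
Add $x^HBx$ to both sides and divide by two.
\end{proof}

\begin{remark}
Formula \cref{equ:FQ} contains no quartic term, and $F_Q/\Lambda$ is a quadratic form bounded by $C(\|x\|_Q^2+\|y_Q\|^2)$. For this reason neither $\alpha$ nor $\|B\|/E$ enters the error estimates below. Even a logarithmic dependence on them would put the mesh size into the exponent of \cref{equ:time}.
\end{remark}

\section{Algorithms for the global optimum}\label{sec:alg}
We use repeatedly that, for $x\ne0$,
\begin{equation}\label{equ:normalize}
f(x/\|x\|)\le\max\{1,\|x\|^{-4}\}f(x).
\end{equation}

\subsection{Dynamic programming over the cells}
\begin{lemma}\label{lem:dp}
Let \cref{ass} hold, let $E>0$ and $0<\delta<1/2$, and define $K$ by \cref{equ:s}. In time
\[
S^{O(1)}\exp\big(CK^{d-1}\log^2(K/\delta)\big)
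\]
one can compute a unit vector $x$ such that $f(x)\le f^*+C\delta E$ whenever $f^*\le E$.
\end{lemma}
\begin{proof}
We may assume $\delta\le1/10$. Let $N=K^d$ and $\eta=\delta/(C_1\sqrt N)$, with $C_1$ a large constant. Consider the net of pairs $(\lambda,y)$ with
\[
\lambda\in\eta E\mathbb Z\cap[0,2E],\qquad y=\sum_Qc_Q\varphi_Q,\qquad c_Q\in\eta(\mathbb Z+\ii\mathbb Z),\quad|c_Q|\le2 .
\]
If $f^*\le E$, round the multiplier and the coefficients $\varphi_Q^Hx^*$ of a global minimizer $x^*$ to this net. By parts 1, 2 and 4 of \cref{thm:reduce}, the resulting pair satisfies
\begin{equation}\label{equ:net}
f(X(\lambda,y))\le f^*+\delta E,\qquad \|X(\lambda,y)\|^2\ge1-\delta .
\end{equation}

For any pair in the net, let $y^Q$ agree with $y$ on the cells at most $r$ cells away from $Q$ and vanish elsewhere. Define
\[
\tilde F_Q=F_Q(X(\lambda,y^Q),\lambda,y),\qquad \tilde m_Q=\|X(\lambda,y^Q)_Q\|^2,
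\]
and round $\tilde m_Q$ to a multiple of $\delta/N$. We have $\|y\|\le2\sqrt N$. By parts 2 and 3 of \cref{thm:reduce}, replacing $y$ by $y^Q$ changes $F_Q/\Lambda$ and $\|x_Q\|^2$ by at most $CNe^{-\gamma r}$. With $r=\lceil C\log(K/\delta)\rceil$ it follows that, on the whole net,
\begin{equation}\label{equ:local}
\Big|\sum_Q\tilde F_Q-f(X(\lambda,y))\Big|\le\delta E,\qquad
\Big|\sum_Q\tilde m_Q-\|X(\lambda,y)\|^2\Big|\le2\delta .
\end{equation}
Minimize $\sum_Q\tilde F_Q$ over the net subject to $\sum_Q\tilde m_Q\ge1-3\delta$, and return $X(\lambda,y)$ normalized. If no pair is feasible, return any unit vector. When $f^*\le E$, the pair in \cref{equ:net} is feasible. The point found then has value at most $f^*+3\delta E$ and squared norm at least $1-5\delta$. Now \cref{equ:normalize} gives the error bound.

It remains to carry out the minimization. Fix $\lambda$ and choose the $c_Q$ in lexicographic order. The numbers $\tilde F_Q$ and $\tilde m_Q$ depend only on coefficients whose position in this order is within $drK^{d-1}$ of that of $Q$. A dynamic program therefore needs to remember only the last $2drK^{d-1}$ coefficients and the accumulated rounded mass. Each coefficient, the mass and $\lambda$ take $(K/\delta)^{O(1)}$ values. The number of states is thus $\exp(CrK^{d-1}\log(K/\delta))$, and each local term costs one convex minimization.
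\end{proof}

\subsection{Decomposition into blocks}
When $K$ is large compared with $1/\delta$, we cut the domain into blocks that interact only through the spherical constraint.

\begin{lemma}\label{lem:shift}
Let \cref{ass} hold, let $E\ge M^{-2}$ and $0<\delta<1/2$. In time $S^{O(1)}\exp(C\delta^{1-d}\log^2(1/\delta))$ one can compute a unit vector $x$ such that $f(x)\le f^*+C\delta E$ whenever $f^*\le E$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is below a small constant. Let $p=\lceil1/\delta\rceil$. For $a\in[ps]$ define
\[
\chi_i=\min\Big\{1,\ s^{-1}\min_{1\le k\le d}\dist(i_k-a,ps\mathbb Z)\Big\}.
\]
The set $\{i\in\cD:\chi_i>0\}$ is a union of blocks of side at most $ps$ with no edges between them. Let $f_a^*$ be the optimal value among unit vectors supported there.

Let $x$ be a global minimizer, and choose $a$ uniformly at random. Then $\chi_i<1$ with probability at most $2d/p$. Multiplication by $\chi$ increases no term of $f$ except the edge terms with $\chi_i\ne\chi_j$. Such a term increases by at most
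\[
w_{ij}\big(|x_i-\sigma_{ij}x_j|^2+2s^{-2}|x_j|^2\big).
\]
The sum of these increases has expectation at most $C(f^*+s^{-2})/p\le C\delta E$. The expected loss of mass is at most $2d\delta$. By Markov's inequality and \cref{equ:normalize}, some $a$ satisfies
\begin{equation}\label{equ:goodshift}
f_a^*\le f^*+C\delta E\le2E .
\end{equation}

Fix such an $a$. For a block $b$, let $G_b(t)$ be the optimal value of \cref{equ:main} on $b$ with coupling $\alpha t$. It is nondecreasing in $t$, and the least value of $f$ on $b$ at squared norm $t$ is $tG_b(t)$. Let $t_b$ be the block masses of a minimizer $x'$ for $f_a^*$, and let $\lambda'\le4E$ be its multiplier. Testing its NEPv with the restriction $x'_b$ gives $f(x'_b)\le\lambda't_b$. Hence
\begin{equation}\label{equ:blocks}
\sum_bt_bG_b(t_b)\le f_a^*,\qquad G_b(t)\le4E\quad\text{for }0<t\le t_b .
\end{equation}

The algorithm tries every $a$. Put $J=\lceil n/\delta\rceil$. For each block and each $t\in\{1/J,\dots,1\}$ it applies \cref{lem:dp} with coupling $\alpha t$ and level $4E$, and multiplies the output by $\sqrt t$. A block has at most $Cp$ cells on a side, so this fits the time bound. It then selects one of these vectors, or zero, for each block, so as to minimize the sum of their values subject to total mass at least $1-\delta$. This is a dynamic program over the partial masses, which are multiples of $1/J$. Finally it normalizes, and keeps the best result over all $a$.

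For the shift in \cref{equ:goodshift}, rounding each $t_b$ down to a multiple of $1/J$ gives a feasible selection. By \cref{equ:blocks} and \cref{lem:dp} its value is at most $f_a^*+C\delta E$. We conclude with \cref{equ:normalize}.
\end{proof}

\subsection{The area law}
\begin{theorem}\label{thm:upper}
Fix $d\ge1$. There is a deterministic algorithm that, given $B$ satisfying \cref{ass}, $\alpha>0$ and $0<\epsilon<1/2$, returns a unit vector $x$ with $f(x)\le(1+\epsilon)f^*$ in time
\[
S^{O(1)}\exp\big(C\min\{R,1/\epsilon\}^{d-1}\log^2(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Take $\delta=\epsilon/C$. At a level $E\ge M^{-2}$, use \cref{lem:dp} if $K\le1/\delta$ and \cref{lem:shift} otherwise. For $E\ge f^*$ the output has value at most $f^*+\epsilon E/4$. For $E\le4f^*$ we have $K\le CR$, so the run obeys the stated time bound.

Try $E=2^kM^{-2}$ for $k=0,1,\dots$, and stop when the output has value at most $2E$. This happens at the latest for the first $E\ge f^*$, hence after polynomially many trials and with $E\le2f^*$. The output is feasible, so $f^*\le2E$. One more run, at the level $2E\in[f^*,4f^*]$, gives the result.
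\end{proof}

\begin{corollary}
In \cref{exa:bec}, fix $\Omega$ and a bound on $V$. On every admissible mesh the discrete ground state energy, and a state attaining it, can be computed to absolute error $\epsilon\in(0,1/2)$ in time
\[
S^{O(1)}\exp\Big(O\big((1+\beta)^{(d-1)/2}\log^2((2+\beta)/\epsilon)\big)\Big).
\]
\end{corollary}
\begin{proof}
Here $f^*=O(1+\beta)$ and $R=O(\sqrt{1+\beta})$. Apply \cref{thm:upper} with relative error a small multiple of $\epsilon/(1+\beta)$.
\end{proof}

\section{Optimality of the exponent}\label{sec:lower}
In this section the off-diagonal part of $B$ is dictated by a uniform rotation. Only the mesh, the trap and the coupling may be chosen.

\begin{theorem}\label{thm:lower}
Assume ETH and let $0<\delta<1$. Consider \cref{exa:bec} with $M$, $\beta$, $\epsilon$ and the grid values of $V$ as input, and the task of computing $f^*$ within a factor $1+\epsilon$.
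\begin{enumerate}
\item Let $d\in\{2,3\}$, and use the gauge invariant scheme with $\Omega=\pi/(6h^2)$. The task cannot be done in time $S^{O(1)}\exp((R+1/\epsilon)^{d-1-\delta})$.
\item Let $d=3$, fix a rational $\Omega\ne0$, and use either scheme. For some $c>0$ the task cannot be done in time $S^{O(1)}\exp(R^{2-\delta})$, even on inputs with $\epsilon\ge cR^{-2}$.
\end{enumerate}
\end{theorem}

We first turn formulas into a quartic penalty on a graph, and then realize the penalty by a trap. Constants in this section may depend on $\Delta$ and $c_1$. Irrational data are rounded to $O(\log M)$ bits, which changes $f^*$ by an arbitrarily small inverse power of $M$.

\subsection{From formulas to a quartic penalty}
A \emph{coloring graph} $\Gamma$ has maximum degree three, and its edges are divided into vertex-disjoint triangles and \emph{equality edges}. A \emph{proper coloring} assigns cube roots of unity to the vertices, distinct on each triangle and equal across each equality edge. For $z\in\mathbb C^{V(\Gamma)}$ put
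\[
\cW(z)=\sum_{\text{equality edges}}|z_a-z_b|^2+\sum_{\text{triangles}}|z_a+z_b+z_c|^2+\sum_a(|z_a|^2-1)^2 .
\]
Three unit complex numbers sum to zero only if they form an equilateral triangle. So if $\Gamma$ is connected, the zeros of $\cW$ are the proper colorings multiplied by a common phase.

A \emph{host} for a formula as in \cref{lem:gap} is a graph of bounded degree with the variables and clauses placed at distinct nodes. It comes with a path from each variable to each clause containing it, and these paths have bounded congestion.

\begin{lemma}\label{lem:graph}
From a formula and a host one can build a coloring graph $\Gamma$ with $O(1)$ vertices located at each node, and only equality edges between different nodes, which must be adjacent. If the formula is satisfiable, $\Gamma$ has a proper coloring. If every assignment violates $c_1m$ clauses, then $\min\cW\ge c_2m$ for a constant $c_2>0$. If the host is a square grid, $\Gamma$ can be drawn without crossings, with the part at each node inside the unit square around it.
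\end{lemma}
\begin{proof}
We begin with a graph having equality and inequality edges. At each node $p$ put vertices $T_p,F_p,N_p$, pairwise joined by inequality edges. Join vertices of the same name at adjacent nodes by equality edges. For each path of the host, put a copy of its variable at every node $p$ on it, and join this copy to $N_p$ by an inequality edge. Join consecutive copies by equality edges, and likewise the first copies of the same variable. At the node of a clause attach the clause graph of \cref{lem:gjs} to $T_p,F_p,N_p$ and the last copies.

For a square grid, draw the part at each node in its square with $O(1)$ crossings. By inserting equality edges we may assume that only equality edges cross. Replace each crossing by the plane graph of \cref{lem:gjs}.

Now complete each inequality edge to a triangle with a new vertex. Then split vertices into trees of equality edges, so that the triangles are disjoint and the degree is at most three. These operations preserve planarity and colorability, and they produce $\Gamma$. A satisfying assignment gives a proper coloring.

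Conversely, take any $z$. Read a copy at $p$ as true if its value is nearer to $z_{T_p}$ than to $z_{F_p}$, using one fixed representative of each split vertex. Give each variable the reading of one of its first copies. For an edge $pq$ of the host, the part of $\Gamma$ at $p$ and $q$ is connected and is one of finitely many graphs. Since $\cW$ is coercive, there is a constant $\eta_0>0$ with the following property. If the terms of $\cW$ on this part sum to at most $\eta_0$, then at all its vertices $z$ is within $1/10$ of a rotated proper coloring. Call such an edge $pq$ good.

Readings of consecutive copies agree across a good edge. So a clause whose paths consist of good edges is satisfied. At most $C\cW(z)$ edges are not good, and each lies on $O(1)$ paths. Hence at most $C\cW(z)$ clauses are violated.
\end{proof}

\subsection{From the penalty to a trap}
Fix the off-diagonal entries $-w_{ij}\sigma_{ij}$ on $[M]^d$, with $1\le w_{ij}\le2$. The \emph{holonomy} $\sigma(P)$ of a lattice path $P$ is the product of the $\sigma_{ij}$ along it. An \emph{$(\ell,\eta)$-drawing} of $\Gamma$ is a subdivision of $\Gamma$ that is an induced subgraph of the grid and has two further properties. Each edge becomes a path of length between $2$ and $\ell$. Its holonomy is $e^{\ii\eta_P}$ for an equality edge and $-e^{\ii\eta_P}$ for a triangle edge, where $|\eta_P|\le\eta$.

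\begin{lemma}\label{lem:trap}
Let $\Gamma$ have $g$ vertices and an $(\ell,\eta)$-drawing in $[M]^d$, with $\ell\le M^d$ and $\eta$ below a small absolute constant. One can compute diagonal entries $b_{ii}\ge4d$, a coupling $\alpha$, and numbers $1\le\nu\le M^d$ and $c_0\in[4d+3,4d+4]$, such that
\[
f^*\ge c_0+\min\Big\{1,\frac{\frac12\min\cW-C\eta g}{\ell\nu}\Big\}-CM^{-5},
\]
while $f^*\le c_0+C\eta g/(\ell\nu)$ if $\Gamma$ has a proper coloring.
\end{lemma}
\begin{proof}
Let $\cD$ be the set of grid points in the drawing. Put $p_i=1$ at the vertices of $\Gamma$. On the interior of each path let $p_i$ be the constant in $(0,1]$ for which the resistances $1/(w_{ij}p_ip_j)$ of its edges sum to $\ell$. Such a constant exists by continuity. With $z_i=x_i/p_i$, define $H$ on $\cD$ by
\[
x^HHx=\sum_{\{i,j\}\subset\cD}w_{ij}p_ip_j|z_i-\sigma_{ij}z_j|^2-\frac1\ell\sum_{a\text{ in a triangle of }\Gamma}|z_a|^2 .
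\]
It has the prescribed off-diagonal entries, and its diagonal entries are at least $-1$. As the drawing is induced, the first sum splits into sums over its paths.

On a path $P$ from $a$ to $b$, let $t_i\in[0,1]$ be the fraction of the resistance between $a$ and $i$. Set $r_i=p_i$ on equality paths and $r_i=p_i|1-t_i+t_ie^{\ii\pi/3}|$ on triangle paths. Then $r_i\le1$, with equality at the vertices of $\Gamma$. Let
\[
W(x)=x^HHx+\sum_{i\in\cD}(|x_i|^2-r_i^2)^2,\qquad\nu=\sum_ir_i^2 .
\]

Let $\zeta_i$ be $z_i$ times the holonomy of $P$ from $a$ to $i$. By the Cauchy--Schwarz inequality the sum over $P$ satisfies
\[
\sum w_{ij}p_ip_j|\zeta_i-\zeta_j|^2\ge\frac{|z_a-\sigma(P)z_b|^2}{\ell}
\ge\frac{|z_a\mp z_b|^2-2\eta|z_a||z_b|}{\ell},
\]
with the upper sign for equality edges. On a triangle we have
\begin{equation}\label{equ:triangle}
|z_a+z_b|^2+|z_b+z_c|^2+|z_c+z_a|^2-|z_a|^2-|z_b|^2-|z_c|^2=|z_a+z_b+z_c|^2 .
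\end{equation}
Using $|z_a|^2\le2+(|z_a|^2-1)^2$, we get $\ell W(x)\ge\frac12\cW(z)-C\eta g$ for every $x$.

If $z$ is a proper coloring, extend it along each path by
\[
\zeta_i=e^{\ii\eta_Pt_i}\big((1-t_i)z_a\pm t_iz_b\big).
\]
On a triangle edge $-z_b/z_a$ equals $e^{\ii\pi/3}$ or its conjugate. Hence $|x_i|=r_i$ everywhere and $\|x\|^2=\nu$. Also $|\zeta_i-\zeta_j|\le|t_i-t_j|(|z_a\mp z_b|+\eta)$, so the sum over $P$ is at most $(|z_a\mp z_b|+\eta)^2/\ell$. By \cref{equ:triangle}, $\ell W(x)\le C\eta g$.

On $\cD$ take
\[
B=H-2\Diag(r_i^2)+(4d+4)I,\qquad\alpha=2\nu,\qquad c_0=4d+4-\nu^{-1}\sum_ir_i^4 .
\]
Expanding $W$ shows that $f(x/\sqrt\nu)=c_0+W(x)/\nu$ whenever $\|x\|^2=\nu$. This proves both bounds for the problem on $\cD$.

Finally put $b_{ii}=4d+M^{10}$ outside $\cD$. The upper bound is unaffected. By \cref{equ:form}, a unit vector with $f(x)\le c_0+1$ has norm $O(M^{-5})$ outside $\cD$. Deleting that part and normalizing raises $f$ by $O(M^{-5})$, which gives the lower bound.
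\end{proof}

\subsection{Drawing the graph in a uniform field}
We use the following routine magnification. Suppose that a graph of maximum degree three is laid out on a grid with bounded congestion, and without crossings if $d=2$. Replace each grid point by a cube of large constant side, and let the strands pass between adjacent cubes through distinct ports. Only finitely many patterns occur inside a cube, and each can be drawn with disjoint lattice paths. Multiplying the coordinates by a further constant makes the subdivision induced and gives its paths any prescribed constant clearance. The paths stay in the cubes of the original layout, and their lengths grow by a constant factor.

\begin{proof}[Proof of \cref{thm:lower}]
Take a formula as in \cref{lem:gap}, with $m$ large.

\textbf{1.} Let $L=\lceil(4m)^{1/(d-1)}\rceil$. By \cref{lem:route}, a $d$-dimensional grid of side $O(L)$ is a host. Apply \cref{lem:graph} and magnify. We get an induced subdivision of $\Gamma$ in $[M]^d$ with $M=O(L)$ and paths of bounded length. We can arrange that each path contains a segment of length $15$ parallel to $e_1$, with clearance $10$ on its sides.

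The flux through a unit square parallel to $e_1,e_2$ is $2\Omega h^2=\pi/3$, and the other unit squares carry none. After a diagonal unitary change of variables, which preserves the quartic term, all $\sigma_{ij}$ are sixth roots of unity. Replace a piece of length $k\in\{6,\dots,11\}$ of the chosen segment by the other three sides of a $k\times5$ rectangle parallel to $e_1,e_2$. This multiplies the holonomy by $e^{\pm5k\pi\ii/3}$, which runs through all sixth roots of unity. Choosing $k$ for each path gives an $(\ell,0)$-drawing with $\ell=O(1)$.

By \cref{lem:graph,lem:trap}, $f^*\le c_0$ in the satisfiable case. In the other case $f^*\ge c_0+c/M$ for a constant $c>0$, because $m/(\ell\nu)$ is at least a constant times $M^{d-1}/M^d$. As $c_0=O(1)$, a relative error $\epsilon=c'/M$ separates the cases. Now $R+1/\epsilon=O(M)=O(m^{1/(d-1)})$, so the supposed algorithm contradicts \cref{lem:gap}.

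\textbf{2.} Use the incidence graph of the formula as the host, so that $g=O(m)$. Fix a constant $\eta>0$ so small that $C\eta g\le c_2m/8$ in \cref{lem:trap}. A unit square now carries flux $O(M^{-2})$, so we adjust the holonomies with macroscopic loops.

Let $\kappa\in(0,1]$ and an integer $q$ be constants chosen below. Replace each edge of $\Gamma$ by a chain of $q$ disjoint cycles, linked by edges to each other and to the two ends. Let $L=O(\sqrt{qm})$ be such that $L^2$ exceeds both $g$ and the number of cycles. Label the cycles by distinct pairs $(j,l)\in[L]^2$. With $k=\lceil\kappa L\rceil$, lay out cycle $(j,l)$ as the boundary of the horizontal square
\[
[j,j+k]\times[j,j+k]\times\{l\},
\]
with its links attached at the corners $(j,j,l)$ and $(j+k,j+k,l)$. Join these corners to the plane $i_1=0$ by lines parallel to $e_1$. Each grid line parallel to $e_1$ or $e_2$ carries sides or joining lines of at most two squares. Place the vertices of $\Gamma$ at distinct points of the same plane, and complete the links on its other side by \cref{lem:route}.

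The congestion is bounded by an absolute constant. After magnification we therefore have an induced subdivision in $[M]^3$ with $M=C_2L$, where neither $C_2$ nor the magnification factor depends on $\kappa$ or $q$. In the unit cube, the horizontal projection of each cycle encloses area $C_3\kappa^2+O(1/M)$, with $C_3>0$ absolute. The phases of the two schemes differ by $O(h^3)$ per edge. By Stokes' theorem the flux through each suitably oriented cycle is thus $\theta+O(1/M)$ in both schemes, where $\theta=2|\Omega|C_3\kappa^2$. Choose $\kappa$ so that $\theta\le\eta$, and then $q=\lceil4\pi/\theta\rceil$.

The two links divide each cycle into two arcs. Keeping one arc of each cycle turns a chain into a path. By switching arcs one cycle at a time, we can increase the argument of its holonomy in steps of $\theta+O(1/M)$, and by more than $2\pi$ in total. One of these choices is within $\eta$ of the required value. This gives an $(\ell,\eta)$-drawing with $\ell=O(M)$, and $m$ is of order $M^2$.

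By \cref{lem:graph,lem:trap}, $f^*\le c_0+c_2m/(8\ell\nu)$ in the satisfiable case. In the other case $f^*\ge c_0+3c_2m/(8\ell\nu)-CM^{-5}$; here we use $\nu\ge g\ge m$ and may assume $c_2\le1$. The gap is at least a constant times $m/M^4$, so a relative error $\epsilon=cM^{-2}$ separates the cases. Since $f^*\ge1$, we have $R=M$. A running time of $S^{O(1)}\exp(R^{2-\delta})$ would be $2^{O(m^{1-\delta/2})}$, contradicting \cref{lem:gap}.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}
For $M$-matrices, positivity singles out the global optimum among the solutions of the NEPv. For the grid matrices of \cref{ass} with arbitrary phases, the optimum is determined through a convex problem by its multiplier and one complex number per healing cell. This gives a running time exponential in a cross-sectional area, and for arbitrary traps ETH rules out any smaller power.

These are complexity results. The constants are large, and we do not propose the algorithm as a replacement for local solvers. The hard instances have a healing length comparable to the mesh size, so they do not show that harmonic traps are hard. We also do not know the right exponent for $d=2$ at a fixed rotation speed, since the overlapping loops in the last proof need a third dimension.

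\begin{thebibliography}{99}
\bibitem{acg} N.~Alon, F.~R.~K. Chung, and R.~L. Graham, \emph{Routing permutations on graphs via matchings}, SIAM J. Discrete Math., 7 (1994), pp.~513--530.
\bibitem{amann} H.~Amann, \emph{Saddle points and multiple solutions of differential equations}, Math. Z., 169 (1979), pp.~127--166.
\bibitem{baker} B.~S. Baker, \emph{Approximation algorithms for NP-complete problems on planar graphs}, J. ACM, 41 (1994), pp.~153--180.
\bibitem{bbt} N.~Bansal, S.~Bravyi, and B.~M. Terhal, \emph{Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs}, Quantum Inf. Comput., 9 (2009), pp.~701--720.
\bibitem{bao} W.~Bao and Y.~Cai, \emph{Mathematical theory and numerical methods for Bose--Einstein condensation}, Kinet. Relat. Models, 6 (2013), pp.~1--135.
\bibitem{bayer} D.~Bayer, \emph{The Division Algorithm and the Hilbert Scheme}, PhD thesis, Harvard University, 1982.
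\bibitem{cllz} Z.~Chen, J.~Lu, Y.~Lu, and X.~Zhang, \emph{Fully discretized Sobolev gradient flow for the Gross--Pitaevskii eigenvalue problem}, arXiv:2403.06028.
\bibitem{ct} J.-M. Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973), pp.~251--270.
\bibitem{dinur} I.~Dinur, \emph{The PCP theorem by gap amplification}, J. ACM, 54 (2007), Art.~12.
\bibitem{fht} Z.~Feng, P.~Henning, and Q.~Tang, \emph{Structure and symmetry of the Gross--Pitaevskii ground-state manifold}, arXiv:2603.28174.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci., 1 (1976), pp.~237--267.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{hpe} P.~Henning and A.~Persson, \emph{On optimal convergence rates for discrete minimizers of the Gross--Pitaevskii energy in LOD spaces}, arXiv:2112.08485.
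\bibitem{hp} P.~Henning and D.~Peterseim, \emph{Sobolev gradient flow for the Gross--Pitaevskii eigenvalue problem: global convergence and computational efficiency}, SIAM J. Numer. Anal., 58 (2020), pp.~1744--1772.
\bibitem{hy} P.~Henning and M.~Yadav, \emph{Convergence of a Riemannian gradient method for the Gross--Pitaevskii energy functional in a rotating frame}, ESAIM Math. Model. Numer. Anal., 59 (2025).
\bibitem{hm} D.~S. Hochbaum and W.~Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM, 32 (1985), pp.~130--136.
\bibitem{hjlw} J.~Hu, B.~Jiang, X.~Liu, and Z.~Wen, \emph{A note on semidefinite programming relaxations for polynomial optimization over a single sphere}, Sci. China Math., 59 (2016), pp.~1543--1560.
\bibitem{hyy} P.~Huang, Q.~Yang, and Y.~Yang, \emph{Finding the global optimum of a class of quartic minimization problem}, arXiv:2007.09630.
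\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001), pp.~512--530.
\bibitem{mp} A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014), pp.~2583--2603.
\bibitem{marx} D.~Marx, \emph{On the optimality of planar and geometric approximation schemes}, in Proc. 48th IEEE FOCS, 2007, pp.~338--348.
\bibitem{ms} D.~Marx and A.~Sidiropoulos, \emph{The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems}, in Proc. 30th SoCG, 2014, pp.~67--76.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, \emph{Optimization, approximation, and complexity classes}, J. Comput. System Sci., 43 (1991), pp.~425--440.
\bibitem{wwb} X.~Wu, Z.~Wen, and W.~Bao, \emph{A regularized Newton method for computing ground states of Bose--Einstein condensates}, J. Sci. Comput., 73 (2017), pp.~303--329.
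\bibitem{zmwy} H.~Zhang, A.~Milzarek, Z.~Wen, and W.~Yin, \emph{On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint}, Math. Program., 195 (2022), pp.~421--473.
\end{thebibliography}
\end{document}
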